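# A Short Proof of Strong Convergence for the Super Set-relaxed Projection Method with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Taddele, Sriwongsa and Kaewkhao proposed an anchored, inertial, self-adaptive CQ method for the multiple-sets split feasibility problem with multiple output sets. Their main theorem says that its iterates converge in norm to the solution nearest the anchor. We give a short proof under their hypotheses: the problem is consistent, the constraints are level sets of convex or strongly convex functions whose subdifferentials are nonempty and bounded on bounded sets, and the parameters satisfy their conditions. The proof rests on one inequality. It shows that if the expected contraction estimate failed infinitely often, there would be a solution closer to the anchor than the nearest one. No preliminary bound on the iterates, no asymptotic regularity and no lemma on non-monotone sequences is needed.

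**Keywords:** Split feasibility problem; Halpern iteration; Ball relaxation; Self-adaptive step-size; Strong convergence

**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [4]. Given nonempty closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $T$ between them, it asks for
$$x^*\in C\quad\text{with}\quad Tx^*\in Q. \tag{1.1}$$
The basic method is Byrne's CQ algorithm [3],
$$x_{k+1}=P_C\big(x_k-\tau_kT^*(I-P_Q)Tx_k\big). \tag{1.2}$$
For level sets of convex functions, Yang [17] replaced $C$ and $Q$ in (1.2) by half-spaces containing them. For strongly convex functions, Yu et al. [19] used balls. López et al. [8] chose $\tau_k$ without reference to $\|T\|$, and obtained norm convergence by averaging with a fixed anchor $u$, as in Halpern's iteration [5].

Reich et al. [12] allowed several output sets, and Taddele, Sriwongsa and Kaewkhao [15] allowed several input sets as well. Let $H,H_1,\dots,H_r$ be real Hilbert spaces, let $T_j:H\to H_j$ be bounded and linear, and let $C_i\subseteq H$ and $Q_j\subseteq H_j$ be closed and convex. The multiple-sets split feasibility problem with multiple output sets (MSSFPMOS) asks for
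$$x^*\in\Omega:=\Big(\bigcap_{i=1}^sC_i\Big)\cap\Big(\bigcap_{j=1}^rT_j^{-1}(Q_j)\Big). \tag{1.3}$$
The method of [15] combines the devices above with an inertial step in the manner of Polyak [10]. Under Assumptions 3.1 and 3.2 below, [15, Theorem 3.6] asserts that its iterates converge strongly to $P_\Omega u$.

The usual obstacle in such theorems is that $\|x_k-P_\Omega u\|$ need not be monotone. We know of two ways around it.

The first is to bound the iterates and then use a lemma that selects a suitable subsequence of a non-monotone sequence, as in Maingé [9], Saejung and Yotkaew [14], or He and Yang [6]. The argument in [15] uses [6], together with an estimate of $x_{k+1}-x_k$ and the variational inequality for $P_\Omega u$. A particularly short proof of this kind, for strongly quasi-nonexpansive sequences without inertia, is that of Khatibzadeh and Mohebbi [7, Theorem 2.3], which relies on [14]. The recent finite-dimensional analysis of Barros et al. [1, Lemma 3.1 and Theorem 3.3] also uses a lemma on oscillating sequences.

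The second way is to divide the residual by the anchoring parameter and apply Xu's lemma [16]. We recall this device from Yao et al. [18] and related work, and make no claim about its first appearance. One bounds the iterates, proves by a separate contradiction that a certain upper limit is finite, and then determines its sign from the variational inequality.

Can these preparatory steps be left out? We show that they can. Write $p=P_\Omega u$, let $\upsilon_k$ be the anchoring parameter, and let $y_k$ and $w_k$ be the inertial and anchored points of step $k$. For every $\gamma>0$, each step satisfies at least one of
$$\|x_{k+1}-p\|^2\le(1-\upsilon_k)\|y_k-p\|^2+\gamma\upsilon_k,
\qquad
\|u-w_k\|^2+\frac{R_k}{\upsilon_k}<\|u-p\|^2-\gamma,$$
where $R_k\ge0$ collects the residuals of that step. The second inequality bounds $w_k$, makes the residuals small, and keeps $w_k$ closer to $u$ than any solution. Hence it holds only finitely often. The first inequality then gives convergence by direct iteration.

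Keeping the squared distance to the anchor in the estimate is familiar from Halpern's iteration in CAT(0) spaces; see Saejung [13] and [7, (2.4)]. The step-size estimate and the passage to a weak limit are also standard [8, 17]. Our contribution is to use this distance together with the scaled residual, and only at the steps where contraction fails. This removes the boundedness lemma, the selection lemma or finiteness argument, and the variational inequality for $P_\Omega u$.

Section 2 contains the elementary facts we use. Section 3 states the algorithm and proves the theorem. Section 4 treats the generalized split feasibility problem, and Section 5 gives an example concerning the stopping test.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We take three textbook facts from [2]. Every sequence in a closed ball of a Hilbert space has a subsequence converging weakly to a point of that ball. Bounded linear operators preserve weak convergence. Finally, the metric projection onto a nonempty closed convex set $D$ exists and satisfies $\langle x-P_Dx,\,P_Dx-z\rangle\ge0$ for all $x$ and all $z\in D$.

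Since $x-z=(x-P_Dx)+(P_Dx-z)$, the last fact gives, for $z\in D$,
$$\langle x-P_Dx,\,x-z\rangle\ge\|x-P_Dx\|^2, \tag{2.1}$$
$$\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2. \tag{2.2}$$

**Definition 2.1.** Let $\sigma\ge0$. A function $h:H\to\mathbb R$ is *$\sigma$-strongly convex* if
$$h\big(a+t(x-a)\big)\le(1-t)h(a)+th(x)-\tfrac\sigma2t(1-t)\|x-a\|^2$$
for all $a,x\in H$ and $t\in(0,1)$. The case $\sigma=0$ is ordinary convexity. The *subdifferential* $\partial h(a)$ consists of all $\zeta$ such that $h(x)\ge h(a)+\langle\zeta,x-a\rangle$ for every $x$. For $\zeta\in\partial h(a)$, define the closed convex set
$$S_{h,\sigma}(a,\zeta):=\Big\{x\in H:\ h(a)+\langle\zeta,x-a\rangle+\tfrac\sigma2\|x-a\|^2\le0\Big\}.$$

**Lemma 2.2.** *Let $h$ be $\sigma$-strongly convex, with $\partial h(x)\neq\emptyset$ for every $x$.*

1. *If $\zeta\in\partial h(a)$, then $\{x:h(x)\le0\}\subseteq S_{h,\sigma}(a,\zeta)$.*
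2. *Suppose that $a_k\rightharpoonup a$, that the vectors $\zeta_k\in\partial h(a_k)$ are bounded, and that $b_k\in S_{h,\sigma}(a_k,\zeta_k)$ satisfy $b_k-a_k\to0$. Then $h(a)\le0$.*

*Proof.* (1) For $t\in(0,1)$,
$$\langle\zeta,x-a\rangle\le\frac{h(a+t(x-a))-h(a)}{t}\le h(x)-h(a)-\tfrac\sigma2(1-t)\|x-a\|^2 .$$
Let $t\to0$ and use $h(x)\le0$.

(2) Take $\zeta\in\partial h(a)$. Then
$$h(a)\le h(a_k)+\langle\zeta,a-a_k\rangle\le\langle\zeta_k,a_k-b_k\rangle+\langle\zeta,a-a_k\rangle\to0.\qquad\blacksquare$$

## 3. The Algorithm with Convergence Analysis

Throughout, $i$ ranges over $\{1,\dots,s\}$ and $j$ over $\{1,\dots,r\}$.

**Assumption 3.1.** The set $\Omega$ in (1.3) is nonempty, and
$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\},$$
where $c_i$ is $\varrho_i$-strongly convex, $q_j$ is $\sigma_j$-strongly convex, and $\varrho_i,\sigma_j\ge0$. The subdifferentials $\partial c_i$ and $\partial q_j$ are nonempty at every point and bounded on bounded sets.

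A proper function that is subdifferentiable everywhere is finite everywhere, so nothing is lost by taking $c_i$ and $q_j$ real-valued.

**Assumption 3.2.** The parameters satisfy the following conditions.

- (a1) $\upsilon_k\in(0,1)$, $\upsilon_k\to0$ and $\sum_k\upsilon_k=\infty$.
- (a2) $\rho_k\in(0,2)$ and $\liminf_k\rho_k(2-\rho_k)>0$.
- (a3) $\varepsilon_k\ge0$ and $\varepsilon_k/\upsilon_k\to0$.
- (a4) $\delta_j>0$, $\sum_i\alpha_i^k=1$, and $\alpha_i^k\ge\alpha$ for some constant $\alpha>0$.

---

**Algorithm 1** (after [15]).

**Step 0.** Choose $u,x_0,x_1\in H$ and put $k=1$.

**Step 1.** Choose $\beta_k\ge0$ with $\beta_k\|x_k-x_{k-1}\|\le\varepsilon_k$, and put
$$y_k=x_k+\beta_k(x_k-x_{k-1}).$$
Let $a_k$ be either $x_k$ or $y_k$. Choose $\xi_{ik}\in\partial c_i(a_k)$ and $\eta_{jk}\in\partial q_j(T_ja_k)$, and put
$$\widetilde C_{ik}=S_{c_i,\varrho_i}(a_k,\xi_{ik}),\qquad\widetilde Q_{jk}=S_{q_j,\sigma_j}(T_ja_k,\eta_{jk}).$$

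**Step 2.** With $e_{jk}=(I-P_{\widetilde Q_{jk}})T_jy_k$, compute
$$f_k=\sum_j\delta_j\|e_{jk}\|^2,\qquad g_k=\sum_j\delta_jT_j^*e_{jk},\qquad\lambda_k=\max\{1,\|g_k\|\},\qquad\tau_k=\frac{\rho_kf_k}{\lambda_k^2},$$
and then
$$z_k=y_k-\tau_kg_k,\qquad w_k=\upsilon_ku+(1-\upsilon_k)z_k,\qquad x_{k+1}=\sum_i\alpha_i^kP_{\widetilde C_{ik}}w_k.$$

**Step 3.** Increase $k$ by one and go to Step 1.

---

By Lemma 2.2(1), $C_i\subseteq\widetilde C_{ik}$ and $Q_j\subseteq\widetilde Q_{jk}$. In particular, all the projections are defined.

**Remark 3.3.** Every infinite sequence generated by [15, Algorithm 1] is covered. The inertial rule [15, (3.7)] implies the condition in Step 1, and the weights in [15] satisfy (a4). That paper defines the supersets at $x_k$ but uses $y_k$ in its proof and experiments, so we allow both. We omit its stopping test $x_{k+1}=y_k$, since the theorem concerns infinite sequences; see Example 5.1.

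**Lemma 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $p=P_\Omega u$, and let $\gamma>0$. Then, for all but finitely many $k$,*
$$\|x_{k+1}-p\|^2\le(1-\upsilon_k)\|y_k-p\|^2+\gamma\upsilon_k. \tag{3.1}$$

*Proof.* We estimate the three moves in Step 2. Since $T_jp\in\widetilde Q_{jk}$, (2.1) gives
$$\langle g_k,y_k-p\rangle=\sum_j\delta_j\langle e_{jk},T_jy_k-T_jp\rangle\ge f_k.$$
Hence
$$\|z_k-p\|^2\le\|y_k-p\|^2-2\tau_kf_k+\tau_k^2\lambda_k^2=\|y_k-p\|^2-\rho_k(2-\rho_k)\frac{f_k^2}{\lambda_k^2}. \tag{3.2}$$
Next, expand $\|z_k-p\|^2$ and $\|u-p\|^2$ about $w_k$. Since $(1-\upsilon_k)(z_k-w_k)+\upsilon_k(u-w_k)=0$, the cross terms cancel in the weighted sum, and
$$\|w_k-p\|^2=(1-\upsilon_k)\big(\|z_k-p\|^2-\|z_k-w_k\|^2\big)+\upsilon_k\big(\|u-p\|^2-\|u-w_k\|^2\big). \tag{3.3}$$
Finally, since $p\in\widetilde C_{ik}$, convexity of $\|\cdot\|^2$, (2.2) and (a4) give
$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-\alpha\sum_i\|w_k-P_{\widetilde C_{ik}}w_k\|^2. \tag{3.4}$$
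Together, (3.2)–(3.4) say that
$$\|x_{k+1}-p\|^2+R_k\le(1-\upsilon_k)\|y_k-p\|^2+\upsilon_k\big(\|u-p\|^2-\|u-w_k\|^2\big), \tag{3.5}$$
where
$$R_k:=(1-\upsilon_k)\Big(\rho_k(2-\rho_k)\frac{f_k^2}{\lambda_k^2}+\|z_k-w_k\|^2\Big)+\alpha\sum_i\|w_k-P_{\widetilde C_{ik}}w_k\|^2\ge0.$$

Suppose that (3.1) fails for every $k$ in an infinite set $K$. By (3.5),
$$\|u-w_k\|^2+\frac{R_k}{\upsilon_k}<\|u-p\|^2-\gamma\qquad(k\in K). \tag{3.6}$$
All limits and bounds below are taken along $K$. By (3.6), after shrinking $K$ we have $w_k\rightharpoonup\bar x$ with $\|u-\bar x\|^2\le\|u-p\|^2-\gamma$. We show that $\bar x\in\Omega$, which contradicts the definition of $p$.

By (3.6) again, $R_k\le\upsilon_k\|u-p\|^2\to0$. In view of (a1) and (a2), this gives
$$f_k/\lambda_k\to0,\qquad z_k-w_k\to0,\qquad w_k-P_{\widetilde C_{ik}}w_k\to0.$$
Also $\|y_k-z_k\|\le2f_k/\lambda_k\to0$ and $\|x_k-y_k\|\le\varepsilon_k\to0$. So $x_k-w_k\to0$ and $y_k-w_k\to0$. In particular, $a_k$ and $y_k$ are bounded, and $a_k\rightharpoonup\bar x$.

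Since $T_jp\in\widetilde Q_{jk}$, we have $\|e_{jk}\|\le\|T_jy_k-T_jp\|$, so $\lambda_k$ is bounded. Thus $f_k\to0$, and every $e_{jk}\to0$. Consequently,
$$P_{\widetilde C_{ik}}w_k-a_k\to0,\qquad P_{\widetilde Q_{jk}}T_jy_k-T_ja_k=T_j(y_k-a_k)-e_{jk}\to0.$$
The subgradients $\xi_{ik}$ and $\eta_{jk}$ are bounded by Assumption 3.1. Lemma 2.2(2), applied to $a_k\rightharpoonup\bar x$ and to $T_ja_k\rightharpoonup T_j\bar x$, gives $c_i(\bar x)\le0$ and $q_j(T_j\bar x)\le0$ for all $i$ and $j$. Hence $\bar x\in\Omega$. ∎

**Theorem 3.5** ([15, Theorem 3.6]). *Under Assumptions 3.1 and 3.2, every sequence $\{x_k\}$ generated by Algorithm 1 converges strongly to $P_\Omega u$.*

*Proof.* Put $p=P_\Omega u$ and $d_k=\|x_k-p\|$, and fix $\gamma>0$. From $2d_k\varepsilon_k\le\frac{\upsilon_k}{2}d_k^2+\frac{2}{\upsilon_k}\varepsilon_k^2$ we get
$$\|y_k-p\|^2\le(d_k+\varepsilon_k)^2\le\Big(1+\frac{\upsilon_k}2\Big)d_k^2+\frac{3\varepsilon_k^2}{\upsilon_k}.$$
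By (a3), the last term is eventually at most $\gamma\upsilon_k$. Lemma 3.4 therefore gives an $N$ such that $d_{k+1}^2\le(1-\upsilon_k/2)d_k^2+2\gamma\upsilon_k$ for $k\ge N$. Subtracting $4\gamma$ and iterating, we obtain
$$d_{n+1}^2-4\gamma\le(d_N^2-4\gamma)\prod_{k=N}^{n}\Big(1-\frac{\upsilon_k}2\Big)\qquad(n\ge N).$$
The product tends to $0$ because $\sum_k\upsilon_k=\infty$. Thus $\limsup_nd_n^2\le4\gamma$, and $\gamma>0$ was arbitrary. ∎

**Remark 3.6.** The proof also avoids three steps of [15] that are not justified as written.

1. Remark 3.3 of [15] asserts that $\sum_k\varepsilon_k<\infty$. This does not follow from $\varepsilon_k=o(\upsilon_k)$, and we do not use it.
2. The expansion in [15, (3.21)] yields the inner product $\langle u-x^*,w_k-x^*\rangle$, but $x_{k+1}$ is written there in place of $w_k$.
3. The estimate [15, (3.35)] assumes that $x_{k+1}-\upsilon_ku$ lies in every $\widetilde C_{ik}$, which the algorithm does not guarantee. Here the last term of (3.4) supplies the required information about each $C_i$.

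Taking $s=r=1$ in Theorem 3.5 recovers [15, Corollary 3.8].

**Corollary 3.7.** *Let Assumptions 3.1 and 3.2 hold with $s=r=1$, $C_1=C$, $Q_1=Q$ and $T_1=T$. Then Algorithm 1 converges strongly to the solution of the SFP (1.1) nearest to $u$.*

## 4. Application to the Generalized Split Feasibility Problem

The application in [15, Section 4] follows by the substitution used there. Let $m\ge2$, let $E_1,\dots,E_m$ be real Hilbert spaces with closed convex subsets $D_l\subseteq E_l$, and let $B_l:E_l\to E_{l+1}$ be bounded and linear for $l<m$. The generalized split feasibility problem of Reich and Tuyen [11] asks for a point of
$$\Gamma:=\{x\in D_1:\ B_j\cdots B_1x\in D_{j+1}\text{ for }j=1,\dots,m-1\}.$$

**Theorem 4.1.** *Suppose that $\Gamma\neq\emptyset$, that each $D_l$ is a level set of the kind described in Assumption 3.1, and that Assumption 3.2 holds. Run Algorithm 1 in $H=E_1$ with*
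$$s=1,\qquad r=m-1,\qquad C_1=D_1,\qquad Q_j=D_{j+1},\qquad T_j=B_j\cdots B_1.$$
*Then $x_k\to P_\Gamma u$.*

*Proof.* For these data $\Omega=\Gamma$, so Theorem 3.5 applies. ∎

## 5. A Numerical Example

The following hand computation explains why the stopping test of [15] was omitted.

**Example 5.1.** Let $H=H_1=\mathbb R$, $s=r=1$ and $T_1=I$. Take $c_1(x)=x^2-100$ and $q_1(x)=x^2-1$, with $\varrho_1=\sigma_1=2$. Then $\widetilde C_{1k}=[-10,10]$ and $\widetilde Q_{1k}=\Omega=[-1,1]$ for every $k$. Choose
$$u=3,\quad x_0=x_1=2,\quad\upsilon_k=\frac1{k+1},\quad\varepsilon_k=\upsilon_k^2,\quad\beta_k=0,\quad\rho_k=\delta_1=\alpha_1^k=1.$$
The first step gives $y_1=2$, $\tau_1=1$, $z_1=1$ and $x_2=w_1=2$. Thus $x_2=y_1$, although $2\notin\Omega$, so the test $x_{k+1}=y_k$ does not certify a solution. If the iteration continues, then $x_3=5/3$, and Theorem 3.5 gives $x_k\to1=P_\Omega u$.
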